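\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\ts}{\theta^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\Vl}{\underline V}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hyp}[1]{\textup{($\mathcal H$-#1)}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{How many inner simulations when the regression error is unknown?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We approximate $\E[f(Y)|X]$ by least-square Monte Carlo with a simulation budget~$c$, drawing several samples of $Y$ for each sample of $X$. Alfonsi, Lapeyre and Lelong expressed the best fixed number of inner samples in terms of unknown matrices. They assumed a uniform integrability property and a nonzero regression error. We give an algorithm that needs neither the matrices nor these two assumptions, and that lets the number of inner samples depend on $X$ through a finite partition. Under moment and smoothness conditions, its expected excess error is $\Vs/c+O(c^{-4/3})$, uniformly down to zero regression error. The constant $\Vs$ is at most theirs and can be smaller by any factor. For linear regression, we prove that no sequential algorithm and no estimator has a remainder of smaller order in the worst case, whereas knowing the matrices would give $O(c^{-3/2})$.
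\end{abstract}

\noindent{\bf AMS 2020:} 65C05, 62L05, 62C20

\section{Introduction and Framework}

Let $X$ be a random vector in $\R^d$ and let $f(Y)$ be a square integrable real random variable. Write $\psi(X)=\E[f(Y)|X]$. We are given square integrable functions $\varphi(\theta,X)$, indexed by a compact convex set $\Theta\subset\R^q$ with non-empty interior. We look for the minimizer $\ts$ of
\[
v^\infty(\theta)=\E[(\varphi(\theta,X)-\psi(X))^2],
\]
and we measure the quality of an estimate by the excess error $\cE(\theta)=v^\infty(\theta)-v^\infty(\ts)$. An \emph{outer} sample of $X$ costs $1$, and an \emph{inner} sample of $Y$ given $X$ costs $C>0$. Only simulation costs are counted. With $N$ outer samples and $K$ conditionally independent inner samples for each, the least-square estimator $\theta_N^K$ is a measurable minimizer on $\Theta$ of
\begin{equation}\label{eq:vNK}
v_N^K(\theta)=\frac1N\sum_{i=1}^N(\varphi(\theta,X_i)-\bar f_i)^2,\qquad \bar f_i=\frac1K\sum_{l=1}^K f(Y_i^{(l)}).
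\end{equation}

Set $g=\nabla\varphi(\ts,\cdot)$, $r=\psi-\varphi(\ts,\cdot)$, $H=\nabla^2v^\infty(\ts)$ and
\begin{align*}
A&=\E[r(X)^2g(X)g(X)^T],& a&=2\tr(AH^{-1}),\\
B&=\E[(f(Y)-\psi(X))^2g(X)g(X)^T],& b&=2\tr(BH^{-1}).
\end{align*}
Alfonsi, Lapeyre and Lelong \cite[Theorem 3.2]{ALL} show that $N\,\E[\cE(\theta_N^K)]\to a+b/K$ for fixed $K$, provided that $(N\cE(\theta_N^K))_N$ is uniformly integrable.\footnote{The factor $2$ in $a$ and $b$ appears in their proof and is omitted from their statement. It does not affect $K^\star$.} When $A\ne0$, they deduce that the best fixed $K$ for a large budget is
\[
K^\star=\nu\Big(\frac{b}{Ca}\Big),\qquad\text{where }\nu(x)=\min\{k\in\N^*:k(k+1)\ge x\}.
\]
The gain over $K=1$ is largest when $a$ is small. This is also where the formula is hardest to use: $a$ is unknown, $K^\star$ blows up as $a\to0$, and the plug-in estimates of $K^\star$ in \cite{ALL} are either very noisy or biased. No error bound is given there for a data-driven $K$.

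We improve this theorem in three ways.
\begin{enumerate}
\item Uniform integrability follows from a second moment condition, and the expansion is uniform in $K$. In particular, $K^\star$ is also optimal against values of $K$ that depend on the budget (Proposition~\ref{prop:ui}).
\item An algorithm that does not know $A$, $B$ or $H$, and never exceeds the budget $c$, has expected excess error $\Vs/c+O(c^{-4/3})$ (Theorem~\ref{thm:main}). The bound is non-asymptotic and uniform in $a\ge0$. It requires moments of all orders and a Lipschitz Hessian. Here $\Vs$ is the best constant when $K$ may vary between the cells of a given partition. With one cell it is the constant of \cite{ALL}, and with two cells it can be smaller by any factor.
\item The order $c^{-4/3}$ is optimal among all sequential algorithms and all estimators (Theorem~\ref{thm:lower}). It is the price of not knowing $a$ (Proposition~\ref{prop:oracle}).
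\end{enumerate}

The square-root form of $K^\star$ is classical in two-stage sampling, as is Neyman's allocation between cells \cite{Co}. Related trade-offs in nested simulation are studied in \cite{GJ,SAS,BDM}. Unknown variance components have been handled by maximin designs \cite{WWC} and by pilot stages, see \cite{SAS,Roll}. For linear least squares, Adcock et al.\ \cite{AHNX} spread a given number of noisy evaluations over a given number of points according to the local variance. First-order efficiency bounds for adaptive designs are proved in \cite{Ar}.

The closest results on the cost of learning an allocation concern stratified sampling of a mean. Étoré and Jourdain \cite{EJ} update the allocation in successive batches, as we do. Carpentier, Munos and Antos \cite{CMA} obtain a regret of order $n^{-4/3}$ with $n$ samples, up to logarithms. Carpentier and Munos \cite{CM} prove a lower bound of this order for a proxy of the error of the stratified mean, using Bernoulli strata with rare successes. Our exponent is the same, but those results do not apply here. The residual $r(X)$ is never observed, and the precision with which $a$ can be estimated depends on the value of $K$ in use. Moreover, our lower bound holds for the true error of any estimator, with Gaussian noise of known variance.

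Section~\ref{sec:conv} contains the expansion under second moments. Section~\ref{sec:main} describes and analyses the algorithm. Section~\ref{sec:lin} specializes to linear regression and proves the lower bound. A maximal inequality is recalled in the appendix.

\section{Assumptions and Convergence results}\label{sec:conv}

Fix a measurable partition $D_1,\dots,D_J$ of $\R^d$. From now on $K=(K_1,\dots,K_J)\in(\N^*)^J$, we set $K(x)=K_j$ on $D_j$, and $\bar f_i$ in \eqref{eq:vNK} is the average of $K(X_i)$ inner samples. The setting of \cite{ALL} is $J=1$. Derivatives are taken in $\theta$, and $|\cdot|$ is the Euclidean or operator norm.

\paragraph{Assumptions}
\begin{itemize}
\item[\hyp1] Each $\varphi(\cdot,x)$ is $C^2$ on $\Theta$, with $|\nabla\varphi(\theta,x)|$ and $|\nabla^2\varphi(\theta,x)|$ bounded by a function $L(x)\ge1$ such that $\E[L(X)^2]<\infty$.
\item[\hyp2] The minimizer $\ts$ of $v^\infty$ on $\Theta$ is unique and interior, and $H$ is positive definite.
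\end{itemize}
By compactness, there is then $\lambda>0$ such that
\begin{equation}\label{eq:growth}
\{\theta:|\theta-\ts|\le\lambda\}\subset\Theta,\qquad \cE(\theta)\ge\lambda|\theta-\ts|^2\ \text{ on }\Theta .
\end{equation}
Let $w=2g^TH^{-1}g$, so that $a=\E[r(X)^2w(X)]$. We define
\begin{gather*}
\pi_j=\P(X\in D_j),\qquad b_j=\E[(f(Y)-\psi(X))^2w(X)\ind_{D_j}(X)],\\
\Gamma(K)=a+\sum_j\frac{b_j}{K_j},\quad Q(K)=1+C\sum_j\pi_jK_j,\quad V(K)=\Gamma(K)Q(K),\quad \Vs=\inf_KV(K).
\end{gather*}
Thus $Q(K)$ is the mean cost of one outer sample together with its inner samples. We also write $e=f(Y)-\varphi(\ts,X)$, $\bar e_i=\bar f_i-\varphi(\ts,X_i)$, $\zeta_i=\bar e_ig(X_i)$ and
\[
\Delta=\theta_N^K-\ts,\qquad S=\frac1N\sum_{i=1}^N\zeta_i,\qquad Z=\sup_\Theta|\nabla^2v_N^K-\nabla^2v^\infty|.
\]
The $\zeta_i$ are centred because $\nabla v^\infty(\ts)=0$. Conditioning on $X_i$ gives $\E[2\zeta_i^TH^{-1}\zeta_i]=\Gamma(K)$.

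\begin{lemma}\label{lem:lin}
Let $\omega$ be the modulus of continuity of $\nabla^2v^\infty$. If $Z\le\lambda$ and $|S|<\lambda^2/4$, then
\[
|\Delta|\le4|S|/\lambda,\qquad |H\Delta-2S|\le(Z+\omega(|\Delta|))\,|\Delta|.
\]
\end{lemma}
\begin{proof}
The gradient of $v_N^K-v^\infty$ at $\ts$ is $-2S$. Taylor's formula and \eqref{eq:growth} give
\[
0\ge v_N^K(\theta_N^K)-v_N^K(\ts)\ge\lambda|\Delta|^2-2|S||\Delta|-\tfrac12Z|\Delta|^2,
\]
which proves the first bound. Hence $\theta_N^K$ is interior, and $2S=\int_0^1\nabla^2v_N^K(\ts+y\Delta)\Delta\,dy$. The second bound follows.
\end{proof}

The next result replaces the uniform integrability assumption by a moment condition. For linear regression, this condition only says that $A$ and $B$ are finite; compare \cite[Proposition 4.2]{ALL}, where a regularized estimator is treated under higher moments. The proof adds a truncation to the usual peeling argument for moments of $M$-estimators \cite{VW,Ni}.

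\begin{proposition}\label{prop:ui}
Assume \hyp1, \hyp2 and $\E[F^2]<\infty$, where $F=|e|\sup_\Theta|\nabla\varphi(\cdot,X)|$. Then the family $(N\cE(\theta_N^K))_{N,K}$ is uniformly integrable and
\[
\sup_K\big|N\,\E[\cE(\theta_N^K)]-\Gamma(K)\big|\xrightarrow[N\to\infty]{}0 .
\]
If $a>0$, then $\inf\{\E[\cE(\theta_N^K)]:NQ(K)\le c\}\sim\Vs/c$ as $c\to\infty$.
\end{proposition}
\begin{proof}
In this proof $\lesssim$ hides constants that depend only on the model. Let $\mathcal S$ be the $\sigma$-field generated by $(X_i,\bar f_i)_{i}$. By exchangeability, $\bar f_i=\E[f(Y_i^{(1)})|\mathcal S]$. By Jensen's inequality, a convex function of $(\bar f_i)_i$ is therefore at most the conditional expectation of its version with one inner sample.

For one inner sample, $Z\to0$ in $L^1$ by the uniform law of large numbers. Also, $N|S|^2$ is uniformly integrable, since it converges in law to a variable with the same mean. Both properties thus hold uniformly in $K$.

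Let $d_\theta=\varphi(\theta,\cdot)-\varphi(\ts,\cdot)$. The functions $d_\theta^2/|\theta-\ts|^2$ belong to the family
\[
\Big(\int_0^1z\cdot\nabla\varphi(\ts+y(\theta-\ts),\cdot)\,dy\Big)^2,\qquad |z|=1,\ \theta\in\Theta .
\]
This family is nonnegative, continuous in a compact index and dominated by $L^2$. So there are finitely many bounded functions such that each member lies above one of them, with a gap of at most $\lambda/4$ in mean. By Hoeffding's inequality, outside an event $\Omega_N$ of exponentially small probability,
\[
\frac1N\sum_id_\theta(X_i)^2\ge\E[d_\theta(X)^2]-\frac\lambda2|\theta-\ts|^2\quad\text{for all }\theta\in\Theta .
\]
We have $v_N^K(\theta)-v_N^K(\ts)=\frac1N\sum_i(d_\theta(X_i)^2-2\bar e_id_\theta(X_i))$, whose mean is $\cE(\theta)$. Hence, outside $\Omega_N$, the inequalities $u<\sqrt N|\Delta|\le2u$ imply
\[
M_u:=\sup_{\theta\in\Theta,\ |\theta-\ts|\le2u/\sqrt N}\Big|\sum_{i=1}^N\big(\bar e_id_\theta(X_i)-\E[e\,d_\theta(X)]\big)\Big|\ge\frac{\lambda u^2}4 .
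\]
Let $M_u'$ and $M_u''$ be the versions of $M_u$ with one inner sample and with $e$ replaced by $e\ind_{F\le u\sqrt N}$ and $e\ind_{F>u\sqrt N}$ respectively. Then $M_u\le\E[M_u'+M_u''|\mathcal S]$. Lemma~\ref{lem:max}, after rescaling the ball to radius one, and the triangle inequality give
\[
\E[(M_u')^4]\lesssim u^4\big(1+N^{-1}\E[F^4\ind_{F\le u\sqrt N}]\big),\qquad \E[M_u'']\le4u\sqrt N\,\E[F\ind_{F>u\sqrt N}].
\]
By Markov's inequality,
\[
u^2\,\P(M_u\ge\lambda u^2/4)\lesssim u^{-2}+\E\Big[\frac{F^4}{u^2N}\ind_{F\le u\sqrt N}+u\sqrt NF\ind_{F>u\sqrt N}\Big].
\]
We sum over $u=2^it$, $i\ge0$. The series under the expectation are geometric, so
\[
\E\big[N|\Delta|^2\ind_{\sqrt N|\Delta|>t}\big]\lesssim t^{-2}+\E[F^2\min(1,F^2/t^2)]+N\P(\Omega_N)\ind_{\sqrt N\operatorname{diam}\Theta>t}.
\]
This tends to $0$ as $t\to\infty$, uniformly in $(N,K)$. Since $\cE(\theta_N^K)\lesssim|\Delta|^2$, uniform integrability follows. By Lemma~\ref{lem:lin}, $N\cE(\theta_N^K)-2NS^TH^{-1}S\to0$ in probability, uniformly in $K$. It then converges in $L^1$, which gives the expansion.

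Let $a>0$. Fixed values of $K$ give the upper bound in the last claim. Since $\Gamma(K)\ge a$, the expansion gives the lower bound over large $N$. It remains to see that $\inf_K\E[\cE(\theta_N^K)]>0$ for each fixed $N$. Otherwise $\Delta\to0$ in probability along a sequence of allocations. The first order condition then gives $S\to0$ in probability, hence in $L^2$. This contradicts $\E[2S^TH^{-1}S]\ge a/N$.
\end{proof}

\section{Main results}\label{sec:main}

A \emph{model} is a law of $(X,f(Y))$. Given $\lambda>0$ and a function $\Lambda:[2,\infty)\to(0,\infty)$, the \emph{class} $\cM$ consists of the models satisfying \hyp1, \hyp2, \eqref{eq:growth} and the two conditions below.
\begin{itemize}
\item[\hyp3] Each $\nabla^2\varphi(\cdot,x)$ is $L(x)$-Lipschitz, and $\pi_j\ge\lambda$, $b_j\ge\lambda$ for all $j$.
\item[\hyp4] For all $p\ge2$, $\E[L(X)^p+|e|^p]\le\Lambda(p)$ and $\E[|r(X)L(X)|^p]\le\Lambda(p)\,a$.
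\end{itemize}
No lower bound on $a$ and no regularity of $\psi$ are assumed. For a single model with finite moments, the last inequality holds for some $\Lambda$ whenever $a>0$ or $r=0$. It holds uniformly over models with $r$ and $L$ bounded by a common constant if the family has an intercept, since $w$ is then bounded below.

From now on, $\kappa$, $O(\cdot)$ and $\lesssim$ refer to constants that depend only on $\lambda,\Lambda,C,J,\Theta$, and on the order of the moment when one is being bounded.

\subsection{Adaptive allocation between $N$ and $K$}

For $h\in(0,1]$, let $\cK_h=\{1,\dots,\lceil1/(4Ch)\rceil\}^J$. Let $c_0=64(1+C)^3$.

\paragraph{One batch}
The inputs are a budget $c\ge c_0$ and an allocation $K\in\cK_h$, where $h=c^{-1/3}$. Set $m=\lfloor c^{2/3}\rfloor$ and $c'=c-(1+C)c^{2/3}$.
\begin{enumerate}
\item Draw outer samples $X_i$, each with $K(X_i)$ inner samples, until the cost reaches $c'$. Let $N$ be their number and let $\hat\theta=\theta_N^K$.
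\item For $i\le m$, draw one more inner sample. Split the $K(X_i)+1$ values into two groups whose sizes differ by at most one, with averages $f_i'$ and $f_i''$. With $\hat g_i=\nabla\varphi(\hat\theta,X_i)$, set
\begin{align*}
\hat A&=\frac1m\sum_{i\le m}(f_i'-\varphi(\hat\theta,X_i))(f_i''-\varphi(\hat\theta,X_i))\,\hat g_i\hat g_i^T,\\
\hat B_j&=\frac1{2m}\sum_{i\le m}\ind_{D_j}(X_i)(f(Y_i^{(1)})-f(Y_i^{(2)}))^2\,\hat g_i\hat g_i^T .
\end{align*}
Let $\hat H$ be $\nabla^2v_N^K(\hat\theta)$ with its eigenvalues below $h$ raised to $h$, and
\[
\hat a=0\vee2\tr(\hat A\hat H^{-1}),\qquad \hat b_j=h\vee2\tr(\hat B_j\hat H^{-1}),\qquad \hat\pi_j=h\vee\frac1m\sum_{i\le m}\ind_{D_j}(X_i).
\]
\item Return $\hat\theta$ and a minimizer $K^+$ on $\cK_h$ of $K'\mapsto(\hat a+\sum_j\hat b_j/K'_j)(1+C\sum_j\hat\pi_jK'_j)$.
\end{enumerate}
In Step 1, each outer sample and its inner samples cost at most $1+C+c^{1/3}/4\le c^{1/3}/2$. Since $c'\ge3c/4$, we have $N>m$. The batch costs at most $c'+c^{1/3}/2+Cm\le c$.

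For groups of equal size, $\hat A$ has the form of the antithetic estimator of \cite[Section 3.2]{ALL}. For $J=1$, Step 3 reads
\[
K^+=\min\Big\{\nu\Big(\frac{\hat b_1}{C\hat a}\Big),\ \Big\lceil\frac{c^{1/3}}{4C}\Big\rceil\Big\},\qquad \nu(\infty)=\infty .
\]

\paragraph{The algorithm}
Given a total budget $c\ge c_0$, let $n$ be the largest integer with $c/(2^n-1)\ge c_0$. Set $c_\ell=2^{\ell-1}c/(2^n-1)$ for $1\le\ell\le n$, so that $\sum_\ell c_\ell=c$ and $c_0\le c_1\le3c_0$. Start from $K^1=(1,\dots,1)$. For each $\ell$, run a batch with inputs $(c_\ell,K^\ell)$ on fresh samples, and call its outputs $\hat\theta^\ell$ and $K^{\ell+1}$. The final estimator is
\[
\hat\theta_c=\sum_{\ell=1}^n\frac{c_\ell}c\,\hat\theta^\ell\in\Theta .
\]
It uses neither $\lambda$ nor $\Lambda$.

\begin{theorem}\label{thm:main}
The algorithm costs at most $c$. There is a constant $\kappa$ such that, for every model in $\cM$ and every $c\ge c_0$,
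\[
\Big|\E[\cE(\hat\theta_c)]-\frac{\Vs}c\Big|\le\frac\kappa{c^{4/3}} .
\]
\end{theorem}

\begin{remark}[Comparison with a constant $K$]
If $J=1$ and $a>0$, then $\Vs=V(K^\star)$ is the constant of \cite{ALL}. If $J=1$ and $a=0$, then $\Vs=Cb$. Refining the partition can only decrease $\Vs$.

A constant $K$ always has $V(K)\ge Cb$, and it cannot reduce the error of $K=1$ below the fraction $C/(1+C)$ \cite[Corollary 3.4]{ALL}. Two cells remove this limit. Take $\pi_1=b_2=\epsilon$ and $\pi_2=b_1=1-\epsilon$, so that $b=1$. By Lemma~\ref{lem:alloc} below, $\Vs\to4C\epsilon(1-\epsilon)$ as $a\to0$. This is arbitrarily small compared with $Cb=C$.
\end{remark}

The proof uses a deterministic lemma on allocations. For $\alpha\ge0$, put
\[
V_\alpha(K)=\Big(\alpha+\sum_j\frac{b_j}{K_j}\Big)Q(K),\qquad \Vl=C\Big(\sum_j\sqrt{\pi_jb_j}\Big)^2 .
\]
Note that $V=V_a$. On $\cM$ we have $H\ge2\lambda I_q$, so $a$ and the $b_j$ are bounded.

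\begin{lemma}\label{lem:alloc}
Let $h\in(0,1]$ and $s=\sqrt a+h$.
\begin{enumerate}
\item[(i)] For all $K$, $V_\alpha(K)\ge\Vl+\alpha Q(K)+\sum_jb_j/K_j$.
\item[(ii)] For each $t>0$, there is $K$ with $Q(K)\lesssim1+1/t$ and $V_\alpha(K)\le\Vl+\kappa(t+\alpha+\alpha/t)$ for all $\alpha\ge0$. It belongs to $\cK_h$ if $t\ge h$.
\item[(iii)] We have $\Vl\le\Vs\le\Vl+\kappa\sqrt a$. There is $K^\circ\in\cK_h$ with $V(K^\circ)\le\Vs+\kappa h$ and $Q(K^\circ)\lesssim1/s$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), expand the product and use the Cauchy--Schwarz inequality.

For (ii), let $\beta=\sum_j\sqrt{\pi_jb_j}$, $\delta^{-1}=4C\max_j\sqrt{b_j/\pi_j}$ and $K_j=\lceil\delta t^{-1}\sqrt{b_j/\pi_j}\rceil$. Then $\sum_jb_j/K_j\le t\beta/\delta$ and $Q(K)\le1+C+C\delta\beta/t$, which gives the claim.

The first part of (iii) follows from (i) and (ii) with $t=\sqrt a$, or with $t\to0$ if $a=0$. If $a>0$, then $V$ tends to infinity with $\max_jK_j$, so it has a minimizer. By (i), this minimizer satisfies $Q\lesssim1/\sqrt a$, and thus $K_j\lesssim1/\sqrt a$. It lies in $\cK_h$ when $\sqrt a\ge\kappa_1h$ for a large constant $\kappa_1\ge1$, and we then take it as $K^\circ$. When $\sqrt a<\kappa_1h$, we take the allocation of (ii) with $t=h$.
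\end{proof}

\subsection{Estimation within one batch}

For a random variable $U$ and a number $y>0$, we write $U=O_*(y)$ if $\|U\|_p\lesssim y$ for every $p\ge2$. By H\"older's inequality, such bounds can be multiplied. An event is \emph{negligible} if its probability is $O(h^p)$ for every $p$. If $U=O_*(h)$ and $\delta>0$ is a constant, then $\{|U|>\delta\}$ is negligible. A variable that is $O_*(h^{-1})$, restricted to a negligible event, is $O_*(h^p)$ for every $p$.

The important point in the next proposition is that the error on $\hat a$ shrinks when $a$ is small and $K$ is large.

\begin{proposition}\label{prop:batch}
Consider a batch with budget $c\ge c_0$ and deterministic $K\in\cK_h$. Let $s=\sqrt a+h$, $k=\min_jK_j$ and $\sigma^2=Q(K)(s^2+1/k)/c$.
\begin{enumerate}
\item[(i)] We have $\hat\theta-\ts=\xi+O_*(h\sigma)$, where $\xi=O_*(\sigma)$, $\E[\xi]=0$ and
\[
(1-(1+C)h)\frac{V(K)}c\le\frac12\E[\xi^TH\xi]\le\frac{V(K)}c .
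\]
\item[(ii)] We have $\hat a-a=O_*(h(s+1/k))$, $\hat b_j-b_j=O_*(h)$ and $\hat\pi_j-\pi_j=O_*(h)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We regard the samples as the beginning of an infinite iid sequence, and write $L_i=L(X_i)$, $g_i=g(X_i)$. Let $e_i'=f_i'-\varphi(\ts,X_i)$, and define $e_i''$ in the same way. Given $X_i$, each of $\bar e_i,e_i',e_i''$ is $r(X_i)$ plus an average of at least $k/2$ centred iid variables. The Marcinkiewicz--Zygmund inequality and \hyp4 give
\begin{equation}\label{eq:mom}
\E\big[L_i^p(|\bar e_i|^p+|e_i'|^p+|e_i''|^p)\big]\lesssim a+k^{-p/2},\qquad p\ge2 .
\end{equation}
For $n\ge m$ we have $(na)^{1/p}\le1+\sqrt{na}\lesssim\sqrt n\,s$. So, by Lemma~\ref{lem:max}, any iid sequence with $\E[|\chi_i|^p]\lesssim a+t^p$ for all $p\ge2$ satisfies
\begin{equation}\label{eq:dev}
\sup_{l\ge n}\Big|\frac1l\sum_{i\le l}\chi_i-\E[\chi_1]\Big|=O_*\Big(\frac{s+t}{\sqrt n}\Big),\qquad n\ge m .
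\end{equation}

(i) Let $n_0=c/Q(K)$. Since $Ck\le Q(K)\le1/(2h)$, we have $n_0\ge2m$ and
\begin{equation}\label{eq:sigma}
Ch^3\le\sigma^2\lesssim h^2(s+1/k)\lesssim h^2 .
\end{equation}
As $N>m$, \eqref{eq:dev} shows that the frequency of $D_j$ among $X_1,\dots,X_N$ is $\pi_j(1+O_*(h))$. The cost of Step 1 is therefore $NQ(K)(1+O_*(h))$. It lies in $[c',c]$, so $n_0/N=1+O_*(h)$. Since $N/n_0\le1/h$, we also get $N/n_0=1+O_*(h)$.

The event $\{N<n_0/2\}$ is thus negligible. Applying \eqref{eq:dev} to $\zeta_i$ with $t=k^{-1/2}$ gives $S=O_*(\sigma)$: we use $n=\lceil n_0/2\rceil$ outside this event and $n=m$ on it. The Hessian of $\theta\mapsto(\varphi(\theta,X_i)-\bar f_i)^2$ has mean $\nabla^2v^\infty$. Its norm and its Lipschitz constant are at most $\kappa L_i(L_i+|\bar e_i|)$. Hence $\omega(y)\lesssim y$, and $Z=O_*(h)$ by Lemma~\ref{lem:max}. Lemma~\ref{lem:lin} then applies outside a negligible event. Since $\Delta$ is bounded, we obtain
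\[
\Delta=O_*(\sigma),\qquad \Delta=2H^{-1}S+O_*(h\sigma).
\]
Set $\xi=2H^{-1}n_0^{-1}\sum_{i\le N}\zeta_i=(N/n_0)\,2H^{-1}S$. Then $\xi=O_*(\sigma)$ and $\Delta=\xi+O_*(h\sigma)$. Since $N$ is a bounded stopping time, Wald's identities give
\[
\E[\xi]=0,\qquad \tfrac12\E[\xi^TH\xi]=\Gamma(K)\E[N]/n_0^2,\qquad Q(K)\E[N]\in[c',c].
\]
This proves (i).

(ii) The matrices $e_i'e_i''g_ig_i^T$ have mean $A$. By \eqref{eq:mom} at order $2p$, we may apply \eqref{eq:dev} with $t=1/k$ to them and to $L_i^2(e_i'^2+e_i''^2)$. This gives
\[
\frac1m\sum_{i\le m}e_i'e_i''g_ig_i^T=A+O_*(h(s+1/k)),\qquad W:=\frac1m\sum_{i\le m}L_i^2(e_i'^2+e_i''^2)=O_*(s+1/k).
\]
Replacing $\ts$ by $\hat\theta$ changes $e_i'e_i''g_ig_i^T$ by at most
\[
2|\Delta|L_i^2|e_i'e_i''|+|\Delta|L_i^3(|e_i'|+|e_i''|)+|\Delta|^2L_i^4 .
\]
By the Cauchy--Schwarz inequality, the average of these bounds over $i\le m$ is at most $O_*(1)\,(|\Delta|W+|\Delta|\sqrt W+|\Delta|^2)$. By \eqref{eq:sigma}, this is $O_*(h(s+1/k))$. Thus $\hat A=A+O_*(h(s+1/k))$.

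In $\hat B_j$, replacing $\hat g_i$ by $g_i$ costs $O_*(h)$. So \eqref{eq:dev} with $t=1$ gives $2\tr(\hat B_jH^{-1})=b_j+O_*(h)$, as well as the claim on $\hat\pi_j$. Finally, $|\hat H-H|\le h+2Z+2\omega(|\Delta|)=O_*(h)$ and $|\hat H^{-1}|\le1/h$, so $\hat H^{-1}=H^{-1}+O_*(h)$. Since $|A|\lesssim a\lesssim s$, the claims on $\hat a$ and $\hat b_j$ follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We add the index $\ell$ to the quantities of batch $\ell$, and omit it when there is no ambiguity. Proposition~\ref{prop:batch} applies to each batch conditionally on the previous ones. Note that $h_{\ell+1}\le h_\ell\le2h_{\ell+1}$, that the same holds for $s_\ell$, and that $h_1\ge(3c_0)^{-1/3}$.

Let $\eta=|\hat a-a|$. Let $\rho\ge1$ be the largest of the ratios $\hat b_j/b_j$, $\hat\pi_j/\pi_j$ and their inverses. Since $\hat b_j,\hat\pi_j\ge h$, Proposition~\ref{prop:batch} gives $\rho=1+O_*(h)$. The criterion of Step 3 lies between $\rho^{-2}V_{\hat a}$ and $\rho^2V_{\hat a}$, so
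\begin{equation}\label{eq:near}
V_{\hat a}(K^{\ell+1})\le\rho^4\,V_{\hat a}(K)\qquad\text{for all }K\in\cK_h .
\end{equation}

\emph{The allocations are large enough.} We first claim that
\begin{equation}\label{eq:k}
1/k_{\ell+1}\lesssim(\rho-1)+s+\sqrt\eta .
\end{equation}
We may assume that the right-hand side is at most $1$. Put $t=h\vee\sqrt{\hat a}$, so that $t\le s+\sqrt\eta\le1$. By \eqref{eq:near} and Lemma~\ref{lem:alloc}(i)--(ii), we have $\Vl+\lambda/k_{\ell+1}\le\rho^4(\Vl+\kappa t)$. This proves \eqref{eq:k}.

Fix $p\ge2$ and let $x_\ell=\|1/k_\ell\|_p/s_\ell$. Proposition~\ref{prop:batch} gives $\|\eta_\ell\|_p\lesssim h_\ell s_\ell(1+x_\ell)$. With \eqref{eq:k} and $h_\ell\le s_\ell$, we get
\[
x_{\ell+1}\le\kappa(1+\sqrt{x_\ell}).
\]
As $x_1\le1/h_1$, the sequence $(x_\ell)$ is bounded by a constant. Therefore
\begin{equation}\label{eq:eta}
1/k_\ell=O_*(s_\ell),\qquad \eta_\ell=O_*(h_\ell s_\ell).
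\end{equation}

\emph{The allocations are nearly optimal.} Take $K=K^\circ$ in \eqref{eq:near}. By Lemma~\ref{lem:alloc}(iii) and \eqref{eq:eta},
\[
V_{\hat a}(K^{\ell+1})\le\rho^4\big(V(K^\circ)+\eta Q(K^\circ)\big)\le\Vs+O_*(h).
\]
Lemma~\ref{lem:alloc}(i) and (iii) then give $\hat a\,Q(K^{\ell+1})=O_*(s)$. Moreover $s^2\le2(\hat a+\eta+h^2)$ and $Q(K^{\ell+1})\le1/(2h)$. Hence $s^2Q(K^{\ell+1})=O_*(s)$, and
\[
\Vs\le V(K^{\ell+1})\le V_{\hat a}(K^{\ell+1})+\eta\,Q(K^{\ell+1})\le\Vs+O_*(h).
\]
We have shown for $\ell\ge2$ that
\begin{equation}\label{eq:good}
Q(K^\ell)=O_*(1/s_\ell),\qquad V(K^\ell)=\Vs+O_*(h_\ell).
\end{equation}
This also holds for $\ell=1$, since $h_1$ is bounded below. With \eqref{eq:eta}, it gives $\sigma_\ell=O_*(c_\ell^{-1/2})$.

\emph{Summing the batches.} Let $\bar\xi=\sum_\ell(c_\ell/c)\xi_\ell$. The budgets grow geometrically, so $\bar\xi=O_*(c^{-1/2})$ and
\[
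\hat\theta_c-\ts=\bar\xi+O_*\Big(c^{-1}\sum_\ell c_\ell^{1/6}\Big)=\bar\xi+O_*(c^{-5/6}).
\]
Since $\nabla^2v^\infty$ is Lipschitz, $\cE(\hat\theta_c)=\frac12\bar\xi^TH\bar\xi+O_*(c^{-4/3})$. The $\xi_\ell$ are martingale differences. By Proposition~\ref{prop:batch}(i) and \eqref{eq:good},
\[
\frac12\E[\bar\xi^TH\bar\xi]=\frac1{c^2}\sum_\ell c_\ell\big(\Vs+O(c_\ell^{-1/3})\big)=\frac{\Vs}c+O(c^{-4/3}).
\]
This proves the theorem.\qed

\section{The linear regression framework}\label{sec:lin}

In this section $J=1$ and $\varphi(\theta,x)=\theta\cdot u(x)$, with $u:\R^d\to\R^q$.

\subsection{A lower bound for all algorithms}

An \emph{algorithm with budget $c$} proceeds in steps. At each step it draws a new outer sample, or draws $f(Y)$ at any outer sample already drawn, or stops and returns some $\hat\theta\in\Theta$. Its choices are measurable functions of its past observations and of independent randomness. Its total cost never exceeds $c$.

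\begin{theorem}\label{thm:lower}
Suppose that $u$ is continuous at points $x_1,\dots,x_q$ such that $u(x_1),\dots,u(x_q)$ are linearly independent. There are a class $\cM$ and $\gamma>0$ with the following property. For all large $c$ and every algorithm with budget $c$, some model in $\cM$ satisfies
\[
\E[\cE(\hat\theta)]\ge\frac{\Vs}c+\frac\gamma{c^{4/3}} .
\]
This holds even if the algorithm knows the law of $X$, and knows that $f(Y)-\psi(X)$ is standard normal and independent of $X$.
\end{theorem}

The condition on $u$ holds for polynomial and piecewise constant bases. The proof rests on a dichotomy. If an algorithm spreads its inner samples over many points, it pays for outer samples that are useless when $a=0$. If it concentrates them, it loses information when $a$ is of order $c^{-2/3}$, and it incurs this loss before it can detect that $a\ne0$. We combine a Bayesian bound with a change of measure of the kind used for bandit problems, see e.g.\ \cite{BPR}.

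\begin{proof}
\emph{The models.} We make a linear change of parameter and subtract a fixed member of the family from $f(Y)$. This affects only the constants of the class. We may thus assume that $(u(x_n))_{n\le q}$ is the canonical basis and that $\Theta\supset[-2\rho,2\rho]^q$ for some $\rho>0$.

Choose disjoint sets $\mathcal X_1,\dots,\mathcal X_q$ of $\lceil c^4\rceil$ points each, with $|u(x)-u(x_n)|\le c^{-2}$ on $\mathcal X_n$. Let $X$ be uniform on their union, and let $f(Y)$ be $\mathcal N(\psi(X),1)$ given $X$. Let $\bar\psi\in\R^q$ be the vector of the averages of $\psi$ on the sets $\mathcal X_n$. We have $\E[u(X)u(X)^T]=I_q/q+O(c^{-2})$. Uniformly over $|\psi|\le\rho$ and $\theta\in\Theta$, it follows that
\[
\ts=\bar\psi+O(c^{-2}),\qquad \cE(\theta)=\frac1q|\theta-\bar\psi|^2+O(c^{-2}).
\]
Also $b=\E[w(X)]=q$, and $q/2\le w(X)\le2q$ for large $c$. Since $r(X)$ and $u(X)$ are bounded, all these models lie in one class $\cM$ that does not depend on $c$. Lemma~\ref{lem:alloc} gives $\Vs\le Cq+\kappa\sqrt a$. Let $R$ be the supremum of $\E[\cE(\hat\theta)]-\Vs/c$ over these models.

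\emph{The Bayes risk.} For $0\le t\le c^{-2/3}$, let $\P_t$ be the law obtained by drawing
\[
\psi(x)=\mu_n+z_x\quad(x\in\mathcal X_n),\qquad \mu_n\sim\mathcal N(0,c^{-1/3}),\quad z_x\sim\mathcal N(0,t),
\]
with all $\mu_n$ and $z_x$ independent, and then running the algorithm. The probability that $\max|\psi|>\rho$ is smaller than any power of $1/c$. Outside this event,
\[
a\le2q\,v^\infty(\bar\psi)\le4q\operatorname{mean}_x(z_x^2)+O(c^{-4}).
\]
We also have $\E_t[|\bar\psi-\mu|^2]=O(c^{-4})$. Averaging the definition of $R$ therefore gives
\begin{equation}\label{eq:bayes}
\frac1q\E_t[|\hat\theta-\mu|^2]\le\frac{Cq+\kappa\sqrt t}c+R+O(c^{-2}).
\end{equation}

Let $K_x$ be the total number of inner samples drawn at $x$. The choices of the algorithm contribute to the likelihood a factor that does not depend on $(\mu,z)$. Hence the posterior law of $\mu_n$ is the same as for a fixed design. It is Gaussian, with inverse variance
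\[
\mathcal I_n=c^{1/3}+\sum_{x\in\mathcal X_n}\frac{K_x}{1+tK_x}.
\]
By Jensen's inequality, the left-hand side of \eqref{eq:bayes} is at least $q/\E_t[\sum_n\mathcal I_n]$. Using $1/y\ge2C/c-C^2y/c^2$, we obtain
\begin{equation}\label{eq:deficit}
R\ge\frac{qC^2}{c^2}\E_t[\mathcal D_t]-\frac{\kappa\sqrt t}c-O(c^{-5/3}),\qquad \mathcal D_t=\frac cC-\sum_x\frac{K_x}{1+tK_x}.
\end{equation}
Let $T=\sum_xK_x$ and $N'=\#\{x:K_x\ge1\}$. The budget constraint $N'+CT\le c$ implies
\[
\mathcal D_0=\frac cC-T\ge\frac{N'}C,\qquad \mathcal D_t\ge\sum_x\frac{tK_x^2}{1+tK_x}.
\]
Fix $\delta\in(0,1]$ such that $qC^2/(800\delta)\ge\kappa\sqrt\delta+1$, with $\kappa$ as in \eqref{eq:deficit}. From now on,
\[
t=\delta c^{-2/3},\qquad G=\Big\{t^2\sum_xK_x^2\ge\frac1{100}\Big\}.
\]

\emph{First case: $\P_0(G)\le1/2$.} If $T\le c/(2C)$, then $\mathcal D_0\ge c/(2C)$. If $T>c/(2C)$ and $G$ fails, then $N'\ge T^2/\sum_xK_x^2\ge25\delta^2c^{2/3}/C^2$. So, for large $c$, we have $\mathcal D_0\ge25\delta^2c^{2/3}/C^3$ outside $G$. Inequality \eqref{eq:deficit} for $\P_0$ gives
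\[
R\ge\frac{25q\delta^2}{2C}c^{-4/3}-O(c^{-5/3}).
\]

\emph{Second case: $\P_0(G)>1/2$.} Interrupt the algorithm as soon as $t^2\sum_xK_x^2$ reaches $1/100$, and call $\tilde K_x$ the counts of the interrupted run. This run determines $G$. The last inner sample adds at most $2t+t^2$ to the sum, so $t^2\sum_x\tilde K_x^2\le1/100+2t+t^2$.

For $x\in\mathcal X_n$, let $\Sigma_x(k)$ be the sum of the first $k$ observations at $x$, minus $k\mu_n$. Suppose that $k$ samples have been drawn at $x$. Given $\mu$ and the past, the next one has law $\mathcal N(\mu_n,1)$ under $\P_0$, and law
\[
\mathcal N\Big(\mu_n+\frac{t\Sigma_x(k)}{1+tk},\ 1+\frac t{1+tk}\Big)
\]
under $\P_t$. The Kullback--Leibler divergence of the first law with respect to the second is at most $t^2\Sigma_x(k)^2/2+t^2/4$. Let $\mathrm{KL}$ be the divergence of $\P_0$ with respect to $\P_t$, both restricted to $\mu$ and the interrupted run. The chain rule gives
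\[
\mathrm{KL}\le\frac{t^2}2\sum_x\E_0\Big[\sum_{k<\tilde K_x}\Sigma_x(k)^2\Big]+\frac{t^2c}{4C}.
\]
Under $\P_0$, $\Sigma_x$ is a standard Gaussian random walk. The processes
\[
\Sigma_x(k)^4-6k\Sigma_x(k)^2+3k^2\qquad\text{and}\qquad \Sigma_x(k)^4-6\sum_{l<k}\Sigma_x(l)^2-3k
\]
are martingales. They remain so along the run, which has a bounded number of steps, because each decision to sample at $x$ depends only on the past. The first martingale and the Cauchy--Schwarz inequality give $\E_0[\Sigma_x(\tilde K_x)^4]\le36\,\E_0[\tilde K_x^2]$. The second then gives $\E_0[\sum_{k<\tilde K_x}\Sigma_x(k)^2]\le6\,\E_0[\tilde K_x^2]$.

Thus $\mathrm{KL}\le3/100+o(1)\le1/8$ for large $c$, and Pinsker's inequality yields $\P_t(G)\ge\P_0(G)-1/4\ge1/4$. On $G$ we have $\mathcal D_t\ge1/(200t)$. Indeed, $\mathcal D_t\ge1/(2t)$ if some $tK_x\ge1$, and $\mathcal D_t\ge\frac t2\sum_xK_x^2$ otherwise. By \eqref{eq:deficit} and the choice of $\delta$,
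\[
R\ge c^{-4/3}-O(c^{-5/3}).
\]
The two cases together prove the theorem.
\end{proof}

\subsection{The remainder when $a$ and $b$ are known}

In the models above, $b=q$ is known. The next proposition shows that the term $c^{-4/3}$ disappears once $a$ is known too.

\begin{proposition}\label{prop:oracle}
Let $\cM$ be any class. For large $c$, there are $N$ and $K$ with $N(1+CK)\le c$, depending on the model only through $a$ and $b$, such that $\E[\cE(\theta_N^K)]\le\Vs/c+\kappa c^{-3/2}$ on $\cM$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:alloc} with $h=c^{-1/2}$, and take $K=K^\circ$ and $N=\lfloor c/Q(K)\rfloor$. Then $N\gtrsim cs\ge\sqrt c$, and part (i) of the lemma gives $1/K\lesssim s$. By \eqref{eq:mom}, which holds for any $K$, we have $\E[|\zeta_1|^4]\lesssim s^2$.

Normalize the basis so that $\E[u(X)u(X)^T]=I_q$, and let $U=\frac1N\sum_iu(X_i)u(X_i)^T-I_q$. Both $U$ and $S$ are $O_*(N^{-1/2})$. Outside an event of probability $O(N^{-p})$ for every $p$, we have $|U|\le1/2$ and the unconstrained least-square solution lies in $\Theta$. In that case
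\[
\cE(\theta_N^K)=|(I_q+U)^{-1}S|^2=|S|^2-2S^TUS+O(|U|^2|S|^2).
\]
The summands of $S$ and $U$ are centred and independent across $i$, so
\[
\E[S^TUS]=N^{-2}\E[\zeta_1^T(u(X_1)u(X_1)^T-I_q)\zeta_1]=O(s/N^2).
\]
Since $\E[|S|^4]\lesssim s^2/N^2$, we also have $\E[|U|^2|S|^2]\lesssim s/N^2$. Finally, $s/N^2\lesssim1/(c^2s)\le c^{-3/2}$, and
\[
\E[|S|^2]=\frac{\Gamma(K)}N\le\frac{V(K)}{c-Q(K)}\le\frac{\Vs}c+\kappa c^{-3/2}.\qedhere
\]
\end{proof}

\section{Conclusion}

The best number of inner simulations can be learned during the computation, separately on each cell of a partition, at a relative cost of order $c^{-1/3}$. This holds however well the family fits the conditional expectation. It is enough to double the budget from batch to batch, to plug in the estimates of the previous batch, and to cap $K$ at a multiple of the cube root of the budget. Theorem~\ref{thm:lower} shows that the order of this cost cannot be reduced. It is a worst-case statement: for particular models, estimators that use further structure of $\psi$ may have a constant below $\Vs$.

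\appendix
\section{Technical results}

\begin{lemma}\label{lem:max}
Let $\mathcal T\subset\R^q$ have diameter at most $D$. Let $\chi,\chi_1,\chi_2,\dots$ be iid random functions from $\mathcal T$ to $\R^{q'}$, with $|\chi(\theta)|\le F$ and $|\chi(\theta)-\chi(\theta')|\le F|\theta-\theta'|$ for a random variable $F\in L^p$, $p\ge2$. There is $\kappa$, depending only on $p,q,q',D$, such that for all $n\ge1$,
\[
\Big\|\sup_{l\ge n}\sup_{\theta\in\mathcal T}\Big|\frac1l\sum_{i\le l}\chi_i(\theta)-\E[\chi(\theta)]\Big|\Big\|_p\le\kappa\big(n^{-1/2}\|F\|_2+n^{-1+1/p}\|F\|_p\big).
\]
\end{lemma}
\begin{proof}
We may assume $q'=1$. Let $W_l$ denote the inner supremum. By \cite[Theorem 2.7.11]{VW}, the class is covered by $O(\epsilon^{-q})$ brackets of $L^2$-size $\epsilon\|F\|_2$, for $\epsilon\le1$. The bracketing maximal inequality \cite[Theorem 2.14.2]{VW} gives $\|W_n\|_1\le\kappa n^{-1/2}\|F\|_2$. By \cite[Theorem 2.14.5]{VW}, $\|W_n\|_p\le\kappa(\|W_n\|_1+n^{-1+1/p}\|F\|_p)$. Finally, $(W_l)$ is a reverse submartingale \cite[Lemma 2.4.5]{VW}, and Doob's inequality gives $\|\sup_{l\ge n}W_l\|_p\le2\|W_n\|_p$.
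\end{proof}

\end{document}
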